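# Relatively quasimonotone variational inequalities over product sets with variable weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

We replace Konnov's relative pseudomonotonicity by a quasimonotonicity condition whose positive weights may depend on the pair of points compared. On a finite product of weakly compact convex sets, this condition gives a solution of the variational inequality if the mapping is weak* continuous on polytopes. Weak* hemicontinuity suffices if the set is finite-dimensional, or if it is separable and the weights in the conclusion of the condition have bounded ratios. With such bounded weights, in the finite-dimensional and the pseudomonotone cases, each component need only be hemicontinuous in its own variable.

*Keywords:* Variational inequalities; Product sets; Relative quasimonotonicity; Variable weights; Existence results

## 1. Introduction

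A variational inequality (VI) over a product set keeps its solutions when the components of the mapping are multiplied by positive numbers. Konnov [12] built this invariance into the concept of relative pseudomonotonicity, which involves two fixed weight vectors $\alpha$ and $\beta$. His Theorem 1 gives a solution for every hemicontinuous, relatively pseudomonotone mapping on a weakly compact convex product set. Later work treats vector and multivalued problems [1] and relative versions of Brézis and dense pseudomonotonicity [2,3], again with fixed weights. Quasimonotone problems were solved by Aussel and Hadjisavvas [5] for one factor, and products of quasimonotone operators were studied in [4].

Fixed weights make Fan's Lemma applicable. According to [12], Bianchi [6] observed that this approach fails for pseudo P-monotone mappings, where $\beta$ in effect varies with the points compared.

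In this paper both weight vectors may depend on the pair of points, and pseudomonotonicity is weakened to quasimonotonicity. Components of the mapping are allowed to vanish. Theorem 1 treats mappings with weak continuity properties. It needs no restriction on the weights in finite dimensions, and one of three additional assumptions otherwise. Its core is an induction on the dimension, since hemicontinuity alone does not give solutions even in the plane (Example 2). Corollary 1 contains [12, Theorem 1], covers Bianchi's class, and requires no continuity of a component in the other variables. Theorem 2 treats mappings that are continuous on polytopes, in arbitrary Banach spaces, under a still weaker monotonicity condition.

For $a,b\in\mathbb R^m$, $a\cdot b$ is the scalar product and $a\ge0$ is meant componentwise. We write $a\succ0$ if $a\ge0$ and $a\ne0$. A *weight vector* has all its entries positive. A *polytope* is the convex hull of a nonempty finite set, and $]u,v[$ is an open segment.

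## 2. Basic definitions

Let $M=\{1,\dots,m\}$. For $s\in M$, let $K_s$ be a nonempty closed convex subset of a real Banach space $X_s$. Put $K=\prod_sK_s$, and give $X=\prod_sX_s$ the maximum norm. Let $G=(G_s\mid s\in M)$ with $G_s:K\to X_s^*$, and set
$$\varphi_s(x,u)=\langle G_s(x),u-x_s\rangle,\qquad \Phi(x,y)=(\varphi_s(x,y_s)\mid s\in M).$$
Each $\varphi_s(x,\cdot)$ is affine, weakly continuous, and zero at $x_s$. Since $K$ is a product, the VI for $G$ on $K$ amounts to finding $x^*\in K$ such that
$$\Phi(x^*,y)\ge0\qquad\forall y\in K.\tag{1}$$
Its solution set is denoted by $K^*$. A *subproduct* of $K$ is a product of nonempty closed convex subsets of the sets $K_s$.

**Definition 1.** The mapping $G$ is *pairwise relatively quasimonotone* if for all $x,y\in K$ there are weight vectors $\alpha=\alpha(x,y)$ and $\beta=\beta(x,y)$ such that
$$\beta\cdot\Phi(y,x)>0\ \Longrightarrow\ \alpha\cdot\Phi(x,y)\le0.\tag{2}$$
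It is *pairwise relatively pseudomonotone* if this holds with $\ge0$ in the premise. In either case we say that $\alpha$ is *bounded* if it can always be taken in $[1,\kappa]^m$ for one constant $\kappa$.

Relative pseudomonotonicity in the sense of [12] is the pseudomonotone case with constant weights. There $\alpha$ is bounded after rescaling.

A vector has positive product with every weight vector exactly when it is $\succ0$. Hence $G$ is pairwise relatively quasimonotone if and only if
$$\text{no }x,y\in K\text{ satisfy both }\Phi(x,y)\succ0\text{ and }\Phi(y,x)\succ0.\tag{3}$$
If $\alpha$ is bounded, then the continuous function $\rho(a)=\min\{\gamma\cdot a\mid\gamma\in[1,\kappa]^m\}$ satisfies
$$\Phi(y,x)\succ0\ \Longrightarrow\ \rho(\Phi(x,y))\le0.\tag{4}$$
Note that $\rho(a)>0$ whenever $a\succ0$.

**Definition 2.** The mapping $G$ is

(a) *continuous on polytopes* if $\langle G(\cdot),v\rangle$ is continuous on every polytope in $K$, for each $v\in X$;

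(b) *separately hemicontinuous* if $t\mapsto\langle G(x+t(y-x)),v\rangle$ is continuous on $[0,1]$ whenever $v\in X$ and $x,y\in K$ differ in only one component;

(c) *hemicontinuous in own variables* if (b) holds for $v=y-x$;

(d) *upper sign continuous* if the following holds. Let $x,y\in K$ and $J=\{s\mid x_s\ne y_s\}$, and suppose that $\varphi_s(x,y_s)<0$ for all $s\in J$. Then there is $z\in K$ such that $z_s=x_s$ for $s\notin J$, while $z_s\in\,]x_s,y_s[$ and $\varphi_s(z,y_s)<0$ for $s\in J$.

Clearly (a) $\Rightarrow$ (b) $\Rightarrow$ (c). Weak* continuity along segments implies (b), and the hemicontinuity of [12] implies (c). For $m=1$, (d) is the upper sign continuity used in [5]. All the properties in Definitions 1 and 2 pass to subproducts.

## 3. Existence results

We first give two sufficient conditions for upper sign continuity. In the second, monotonicity takes the place of continuity in the other variables.

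**Lemma 1.** *The mapping $G$ is upper sign continuous if either*

*(i) $G$ is separately hemicontinuous, or*

*(ii) $G$ is hemicontinuous in own variables and pairwise relatively quasimonotone with bounded $\alpha$.*

**Proof.** Let $x,y,J$ be as in Definition 2(d). Fix $r\in J$, and obtain $x(t)$ from $x$ by replacing $x_r$ with $x_r+t(y_r-x_r)$. It suffices to prove that
$$\varphi_s(x(t),y_s)<0\quad\text{for all }s\in J\text{ and all small }t>0,\tag{5}$$
because the components in $J$ can then be moved one after another. In case (i), (5) is immediate.

In case (ii), hemicontinuity in own variables gives (5) for $s=r$. Hence $\varphi_r(x(t),x_r)>0$ for small $t>0$. Let $s\in J\setminus\{r\}$. For the same reason, there is a point $w$, differing from $x$ only in component $s$, with $w_s\in\,]x_s,y_s[$ and $\varphi_s(w,x_s)>0$.

Thus $\Phi(w,x)\succ0$, so $\rho(\Phi(w,x(t)))>0$ for small $t$. By (4), the vector $\Phi(x(t),w)$ is not $\succ0$. Its entry $r$ is positive, and its entries other than $r$ and $s$ vanish. Therefore $\varphi_s(x(t),w_s)<0$, which is equivalent to $\varphi_s(x(t),y_s)<0$. □

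For $z\in K$, put
$$I(z)=\{s\in M\mid \varphi_s(z,u)<0\text{ for some }u\in K_s\},$$
$$V(z)=\{x\in K\mid\varphi_s(z,x_s)>0\text{ for all }s\in I(z)\}.$$
Thus $z\in K^*$ if and only if $I(z)=\emptyset$. Each set $V(z)$ is weakly open in $K$, and
$$z\notin K^*,\ x\in V(z)\ \Longrightarrow\ \Phi(z,x)\succ0.\tag{6}$$

**Lemma 2.** *If $G$ is upper sign continuous, then the sets $V(z)$, $z\in K$, cover $K$.*

**Proof.** Fix $c\in K$. Call $J\subseteq M$ admissible if there are $z,y\in K$ such that

- $z_s=y_s=c_s$ for $s\notin J$;
- $z_s\in\,]c_s,y_s[$ and $\varphi_s(z,y_s)<0$ for $s\in J$.

The empty set is admissible. Take a maximal admissible $J$, with corresponding $z$ and $y$.

Suppose that $r\in I(z)\setminus J$. Replace $y_r$ by a point of $K_r$ at which $\varphi_r(z,\cdot)$ is negative. Definition 2(d), applied to $z$ and the new $y$, shows that $J\cup\{r\}$ is admissible, contrary to maximality. Hence $I(z)\subseteq J$. For $s\in J$, the vector $c_s-z_s$ is a negative multiple of $y_s-z_s$, so $\varphi_s(z,c_s)>0$. Thus $c\in V(z)$. □

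**Lemma 3.** *Let $h$ be an affine function on $X_s$, let $\delta\in\mathbb R$, and suppose that $\varphi_s(x,\cdot)\ge0$ on $K_s\cap\{h=\delta\}$. If $a\in K_s$ and $\varphi_s(x,a)<0$, then $a$ belongs to one of the sets $K_s\cap\{h<\delta\}$, $K_s\cap\{h>\delta\}$, and $\varphi_s(x,\cdot)>0$ on the other.*

**Proof.** Clearly $h(a)\neq\delta$. A segment from $a$ to a point $u$ of the other set meets $\{h=\delta\}$ at an interior point of the segment. The affine function $\varphi_s(x,\cdot)$ is nonnegative there and negative at $a$, so it is positive at $u$. □

We use Fan's Lemma [9] in the following well-known form; see also Browder [7].

**Lemma 4.** *Let a weakly compact convex set $S\neq\emptyset$ be covered by relatively weakly open sets $U_i$, and let $a^i\in S$ be given for each $i$. Then there are a finite set $F$ of indices and numbers $\mu_i>0$, $i\in F$, with sum $1$, such that $\sum_{i\in F}\mu_ia^i\in\bigcap_{i\in F}U_i$.*

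**Proof.** Take a continuous partition of unity $(\mu_i)$ subordinate to a finite subcover. By Brouwer's theorem, $u\mapsto\sum_i\mu_i(u)a^i$ has a fixed point $u$ in the convex hull of the corresponding $a^i$. Take $F=\{i\mid\mu_i(u)>0\}$. □

**Theorem 1.** *Let $K$ be weakly compact, and let $G$ be upper sign continuous and pairwise relatively quasimonotone. Then VI (1) has a solution in each of the following cases:*

*(a) $K$ is finite-dimensional;*

*(b) $K$ is separable, $G$ is separately hemicontinuous, and $\alpha$ is bounded;*

*(c) $\beta(x,y)$ in (2) can be chosen to depend only on $y$;*

*(d) $G$ is pairwise relatively pseudomonotone.*

**Proof.** *Case (a).* We use induction on $\dim K=\sum_s\dim K_s$. Dimension zero is trivial. Suppose that the VI is solvable on every subproduct of smaller dimension, but $K^*=\emptyset$. The sets $I(\cdot)$ and $V(\cdot)$ always refer to $K$. We reach a contradiction in three steps.

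(i) *For each $s\in M$ there is $c_s\in K_s$ such that $\varphi_s(x,c_s)\le0$ whenever $I(x)=\{s\}$.*

Otherwise the sets $\{u\in K_s\mid\varphi_s(x,u)>0\}$ with $I(x)=\{s\}$ cover $K_s$. Lemma 4 gives points $x^1,\dots,x^n$ with $I(x^i)=\{s\}$ and a convex combination $b=\sum_i\mu_ix^i_s$, with all $\mu_i>0$, such that $\varphi_s(x^i,b)>0$ for all $i$. In particular, $x^1_s\ne b$.

Choose a continuous affine function $h$ with $h(b)=0<h(x^1_s)$. Then $h(x^j_s)<0$ for some $j$. Put
$$H=K_s\cap\{h=0\},\qquad N=b+\varepsilon(H-b),$$
where $\varepsilon\in(0,1)$ is so small that all the functions $\varphi_s(x^i,\cdot)$ are positive on $N$. Since $\dim N<\dim K_s$, the VI with $K_s$ replaced by $N$ has a solution $w$. As $K^*=\emptyset$, we have $I(w)=\{s\}$.

For each $i$, we have $\Phi(x^i,w)\succ0$, and the entries of $\Phi(w,x^i)$ other than entry $s$ are nonnegative. By (3),
$$\varphi_s(w,x^i_s)\le0,\qquad i=1,\dots,n.\tag{7}$$
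Hence $\varphi_s(w,b)\le0$. For $u\in H$, it follows that
$$0\le\varphi_s(w,b+\varepsilon(u-b))\le\varepsilon\varphi_s(w,u).$$
Since $s\in I(w)$, Lemma 3 shows that $\varphi_s(w,\cdot)$ is positive at $x^1_s$ or at $x^j_s$. This contradicts (7) and proves (i).

Put $c=(c_s\mid s\in M)$. By Lemma 2 there is $z$ with $c\in V(z)$. Choose such a $z$ with $|I(z)|$ as small as possible. The set $I(z)$ is nonempty, and by (i) it is not a singleton. Fix distinct $p,q\in I(z)$. Put $h_s=\varphi_s(z,\cdot)$ and $D=\prod_sD_s$, where
$$D_s=\begin{cases}K_s\cap\{h_s\ge0\}&\text{if }s\in I(z)\setminus\{p,q\},\\ K_s&\text{otherwise.}\end{cases}$$
Then $z\in D$, and $h_s\ge0$ on $D_s$ for every $s\ne p,q$.

(ii) *There is $x\in D$ such that*
$$\varphi_s(x,\cdot)\ge0\ \text{ on }D_s\quad\text{for all }s\ne p,\tag{8}$$
$$\varphi_p(x,\cdot)>0\ \text{ on }K_p\cap\{h_p\le0\},\tag{9}$$
$$h_q(x_q)<0.\tag{10}$$

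Let $\delta=h_p(c_p)/2>0$. The set $K_p\cap\{h_p=\delta\}$ contains $(z_p+c_p)/2$ and has smaller dimension than $K_p$. Replace the factor $D_p$ of $D$ by this set, and let $x$ solve the VI on the resulting subproduct. Then (8) holds, and therefore $I(x)\subseteq I(z)\setminus\{q\}$.

Let $s\in I(x)\setminus\{p\}$. By (8), every $a\in K_s$ with $\varphi_s(x,a)<0$ satisfies $h_s(a)<0$. Since $h_s(c_s)>0$, Lemma 3 at level $0$ gives $\varphi_s(x,c_s)>0$.

On the other hand, $c\notin V(x)$ by the minimality of $|I(z)|$. Consequently $p\in I(x)$ and $\varphi_p(x,c_p)\le0$. Since $h_p(c_p)>\delta$, Lemma 3 at level $\delta$ shows that $\varphi_p(x,\cdot)>0$ on $K_p\cap\{h_p<\delta\}$. This proves (9).

By (8) and (9), $\Phi(x,z)\succ0$. In the vector $\Phi(z,x)=(h_s(x_s)\mid s\in M)$, entry $p$ equals $\delta>0$, and the entries other than $p$ and $q$ are nonnegative. Thus (3) forces (10).

(iii) *The contradiction.* The definition of $D$ is symmetric in $p$ and $q$. Hence there is also $y\in D$ satisfying (8)–(10) with $p$ and $q$ interchanged. In particular $h_p(y_p)<0$, so (8) and (9) give $\Phi(x,y)\succ0$. Symmetrically, (10) gives $\Phi(y,x)\succ0$. This contradicts (3) and completes case (a).

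In the remaining cases we again suppose that $K^*=\emptyset$. By Lemma 2 and weak compactness,
$$K=V(z^1)\cup\dots\cup V(z^n)\tag{11}$$
for some $z^1,\dots,z^n\in K$.

*Case (b).* Take a dense sequence $(u^k)$ in the bounded set $K$, and put $a=\sum_{k\ge1}2^{-k}u^k\in K$. By case (a), the VI has a solution $y$ on $\prod_s\operatorname{co}\{a_s,z^1_s,\dots,z^n_s\}$. Choose $z=z^i$ with $y\in V(z)$. Then $\Phi(y,z)\ge0$ and, by (6), $\rho(\Phi(z,y))>0$.

Suppose that $\varphi_s(y,u)>0$ for some $s$ and some $u\in K_s$. Obtain $z(t)$ from $z$ by replacing $z_s$ with $z_s+t(u-z_s)$. Then $\Phi(y,z(t))\succ0$ for $t\in(0,1]$. Separate hemicontinuity gives $\rho(\Phi(z(t),y))>0$ for small $t$, contrary to (4).

Hence $\varphi_s(y,\cdot)\le0$ on $K_s$ for every $s$. But
$$\sum_k2^{-k}\varphi_s(y,u^k_s)=\varphi_s(y,a_s)\ge0.$$
So every term vanishes, and $\varphi_s(y,\cdot)=0$ on $K_s$ by density. Thus $y\in K^*$, a contradiction.

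*Case (c).* By (11) and Lemma 4, some convex combination $y=\sum_{i\in F}\mu_iz^i$ lies in $U=\bigcap_{i\in F}V(z^i)$. Choose $r\in I(y)$ and $a\in K_r$ with $\varphi_r(y,a)<0$. Moving $a$ towards $y_r$, we may assume that $y$ remains in $U$ when $y_r$ is replaced by any point of $[y_r,a]$.

Upper sign continuity gives $w\in U$, differing from $y$ only in component $r$, with $\varphi_r(w,y_r)>0$. Therefore
$$0<\beta(w)\cdot\Phi(w,y)=\sum_{i\in F}\mu_i\,\beta(w)\cdot\Phi(w,z^i).$$
By (2), $\alpha(z^i,w)\cdot\Phi(z^i,w)\le0$ for some $i\in F$. This contradicts (6).

*Case (d).* By case (a), the VI has a solution $y$ on $\prod_s\operatorname{co}\{z^1_s,\dots,z^n_s\}$. Choose $i$ with $y\in V(z^i)$. Then $\Phi(y,z^i)\ge0$ and $\Phi(z^i,y)\succ0$, which violates pseudomonotonicity for every choice of weights. □

Lemma 1(ii) and Theorem 1 give the following result, which contains [12, Theorem 1].

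**Corollary 1.** *Let $K$ be weakly compact, and let $G$ be hemicontinuous in own variables and pairwise relatively quasimonotone with bounded $\alpha$. If condition (a), (c) or (d) of Theorem 1 holds, then VI (1) is solvable.*

For unbounded sets, a coercivity condition on one component at a time is enough.

**Corollary 2.** *Let $X$ be reflexive. In Theorem 1 and Corollary 1, weak compactness of $K$ can be replaced by the following assumption: there are $\hat y\in K$ and $r>\|\hat y\|$ such that $\Phi(x,\hat y)$ has a negative entry whenever $x\in K$ and $\|x\|=r$.*

**Proof.** The set $\{x\in K\mid\|x\|\le r\}$ is a weakly compact subproduct, so the VI has a solution $x$ on it. Since $\Phi(x,\hat y)\ge0$, we have $\|x\|<r$. For $y\in K$ and small $t>0$, it follows that $t\Phi(x,y)=\Phi(x,x+t(y-x))\ge0$. □

In the examples, $\theta(a,b)=2a^2b/(a^4+b^2)$ and $\theta(0,0)=0$. This function is continuous on every line. It equals $1$ when $b=a^2\ne0$, so it is discontinuous at the origin.

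**Example 1.** Define $A$ on $\mathbb R^3$ by $(Ad)_s=d_s+3d_{s+1}$, with indices modulo $3$. Let $K=[-1,1]^4$, with four scalar factors, and put
$$(G_1,G_2,G_3)(x)=A(x_1,x_2,x_3),\qquad G_4(x)=(x_4-\theta(x_1,x_2))^2.$$
The mapping $G$ is continuous on segments but not continuous.

Suppose that $\Phi(x,y)\ge0$ and $\Phi(y,x)\ge0$, and put $d_s=x_s-y_s$. Adding gives $d_s(d_s+3d_{s+1})\le0$ for $s=1,2,3$. A nonzero $d_s$ would force the signs to alternate around a cycle of length three. Hence $d_1=d_2=d_3=0$. Since $G_4\ge0$, the two fourth entries cannot both be positive. Thus (3) holds, and Theorem 1(a) applies on every subproduct.

The mapping is not pairwise relatively pseudomonotone: for $x=(0,0,0,-1)$ we have $\Phi(0,x)=0$ and $\Phi(x,0)\succ0$.

Nor does (2) hold with any constant weights. Work in the section $x_4=0$. Given $\alpha$ and $\beta$, choose $s\in\{1,2,3\}$ with $\alpha_{s+1}\le\alpha_s$. Let $x_s=1$, $x_{s+1}=-1$, $x_{s+2}=0$. Then $\alpha\cdot\Phi(x,0)=2\alpha_s-\alpha_{s+1}>0$. For $y=\varepsilon A^{-1}x$ with small $\varepsilon>0$, both $\alpha\cdot\Phi(x,y)$ and $\beta\cdot\Phi(y,x)$ are positive.

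**Example 2.** Let $K=[-1,1]^2$, with two scalar factors.

(i) *Monotonicity cannot be dropped from Theorem 1(a).* The mapping
$$G(x)=(x_1+1-\theta(x_1,x_2),\ x_2-x_1^2)$$
is continuous on segments. A solution would satisfy $x_2=x_1^2$. Then $G_1(x)=x_1$ if $x_1\ne0$, and $G_1(x)=1$ if $x_1=0$. In both cases $1\in I(x)$, so $K^*=\emptyset$.

(ii) *Boundedness of $\alpha$ cannot be dropped from Corollary 1.* Let $\sigma(t)=1$ for $t\ge0$ and $\sigma(t)=-1$ for $t<0$. The mapping
$$G(x)=(x_1-\sigma(x_2),\ x_2+\sigma(x_1))$$
is hemicontinuous in own variables. Suppose that $\Phi(x,y)\ge0$ and $\Phi(y,x)\ge0$. Then $d=x-y$ satisfies
$$d_1^2\le d_1(\sigma(x_2)-\sigma(y_2)),\qquad d_2^2\le-d_2(\sigma(x_1)-\sigma(y_1)).$$
Since $\sigma$ is nondecreasing, $d_1\ne0$ implies $d_1d_2>0$, while $d_2\ne0$ implies $d_1d_2<0$. So $x=y$, and $G$ is pairwise relatively pseudomonotone. A solution would satisfy $x_1=\sigma(x_2)$ and $x_2=-\sigma(x_1)$, which is impossible.

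For mappings continuous on polytopes, conditions (a)–(d) of Theorem 1 are unnecessary. Moreover, it suffices to compare points that violate (1) in the same components, and to have quasimonotonicity in one of those components.

**Theorem 2.** *Let $K$ be weakly compact and let $G$ be continuous on polytopes. Suppose that, whenever $I(x)=I(y)\ne\emptyset$, there is $s\in I(x)$ with*
$$\min\{\varphi_s(x,y_s),\ \varphi_s(y,x_s)\}\le0.\tag{12}$$
*Then VI (1) has a solution. The assumption on pairs holds, in particular, if $G$ is pairwise relatively quasimonotone.*

**Proof.** If $I(x)=I(y)\ne\emptyset$ and (12) fails for all $s\in I(x)$, then $x\in V(y)$ and $y\in V(x)$. The last assertion therefore follows from (6) and (3).

Let $\mathcal P$ be the family of subproducts of $K$ whose factors are polytopes. For $D\in\mathcal P$, let $S(D)$ be the solution set of the VI on $D$. It is compact by continuity. It is nonempty by the Hartman–Stampacchia theorem [11], which states that a VI with a continuous mapping on a nonempty finite-dimensional compact convex set is solvable.

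(i) *For every $C\in\mathcal P$ there is $y\in K$ with $C\subseteq V(y)$.*

Put $R(x)=\{s\mid\varphi_s(x,\cdot)>0\text{ on }C_s\}$. We need a point $y$ with $I(y)\subseteq R(y)$. Positivity on $C_s$ can be tested at its finitely many vertices. Hence, within any fixed polytope,
$$R(x)\supseteq R(y)\quad\text{for all }x\text{ sufficiently near }y.\tag{13}$$
Among the sets $D\in\mathcal P$ containing $C$, choose one for which
$$k=\min\{|R(y)|\mid y\in S(D)\}$$
is largest. By (13), the set $Z=\{y\in S(D)\mid |R(y)|=k\}$ is compact, and $R$ is locally constant on $Z$.

Suppose that $I(y)\not\subseteq R(y)$ for all $y\in Z$. By continuity and the compactness of $Z$, there is $E\in\mathcal P$ containing $D$ with the following property: for every $y\in Z$ there are $r\notin R(y)$ and $a\in E_r$ with $\varphi_r(y,a)<0$.

For $n\ge2$, put $D^n=(1-\frac1n)D+\frac1nE$. Then $D^n\in\mathcal P$ and $D\subseteq D^n\subseteq E$. By the maximality of $k$, there is $y^n\in S(D^n)$ with $|R(y^n)|\le k$. Passing to a subsequence, we have $y^n\to y\in D$, and $y\in S(D)$ by continuity. Since $|R(y)|\ge k$, (13) shows that $y\in Z$ and $R(y^n)=R(y)$ for large $n$.

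Take $r$ and $a$ corresponding to $y$. For large $n$ we have $\varphi_r(y^n,a)<0$. For every $u\in C_r$, the inclusion $y^n\in S(D^n)$ gives
$$0\le\Big(1-\frac1n\Big)\varphi_r(y^n,u)+\frac1n\varphi_r(y^n,a).$$
Hence $r\in R(y^n)=R(y)$, a contradiction. This proves (i).

(ii) *There is one set $J\subseteq M$ such that the point $y$ in (i) can always be chosen with $I(y)=J$.*

Otherwise, for each $J\subseteq M$, choose $C^J\in\mathcal P$ that is contained in no $V(y)$ with $I(y)=J$. A member of $\mathcal P$ containing all the finitely many sets $C^J$ contradicts (i).

(iii) *$K^*\ne\emptyset$.*

Applying (ii) to singletons, we see that the sets $V(y)$ with $I(y)=J$ cover $K$. Take a finite subcover $V(y^1),\dots,V(y^n)$. By (ii) again, there is $x$ with $I(x)=J$ and $y^1,\dots,y^n\in V(x)$. Also $x\in V(y^i)$ for some $i$. If $J$ were nonempty, the pair $x,y^i$ would violate (12) for every $s\in J$. Thus $J=\emptyset$ and $x\in K^*$. □

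**Remark 1.** The use of Lemma 4 in Step (i) and in case (c) of Theorem 1 adapts the argument of Aussel and Hadjisavvas [5]. The point $a$ in case (b) is an inner point, a device used for quasimonotone VIs by Hadjisavvas and Schaible [10]. The comparison of solutions on different sections in Steps (ii) and (iii) of Theorem 1 was suggested by the theory of unique sink orientations of cubes [14].

## 4. Applications in convergence theory

Konnov [12, Section 4] discusses algorithms whose convergence rests on the solvability of the dual VI: find $x^*\in K$ such that
$$\langle G(x),x-x^*\rangle\ge0\qquad\forall x\in K.\tag{14}$$
He notes that (14) is solvable for Bianchi's pseudo P-monotone mappings, provided that $K^*\ne\emptyset$ is already known. These are the mappings satisfying
$$\Phi(y,x)\ge0\ \Longrightarrow\ \langle G(x),x-y\rangle\ge0.\tag{15}$$
The proviso can now be removed.

**Corollary 3.** *Let $K$ be weakly compact, and let $G$ be pseudo P-monotone and hemicontinuous in own variables. Then (1) and (14) have the same nonempty solution set.*

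**Proof.** Take $\alpha=(1,\dots,1)$. If $\Phi(y,x)\ge0$, then (15) gives $\alpha\cdot\Phi(x,y)\le0$. Otherwise some weight vector $\beta$ satisfies $\beta\cdot\Phi(y,x)<0$. Thus $G$ is pairwise relatively pseudomonotone with bounded $\alpha$, and $K^*\ne\emptyset$ by Corollary 1.

By (15), each point of $K^*$ solves (14). Conversely, let $x^*$ solve (14), and let $u\in K_s$. Apply (14) to the point obtained from $x^*$ by replacing $x_s^*$ with $x^*_s+t(u-x^*_s)$. Dividing by $t$ and letting $t\downarrow0$ gives $\varphi_s(x^*,u)\ge0$. □

Other familiar classes can be recognized from the identity $\Phi(x,y)+\Phi(y,x)=-\Delta$, where
$$\Delta_s=\langle G_s(x)-G_s(y),x_s-y_s\rangle.$$
If for each pair some weight vector $\alpha$ satisfies $\alpha\cdot\Delta\ge0$, then $G$ is pairwise relatively pseudomonotone with $\beta=\alpha$. This covers P-functions [13], their block analogues, and affine mappings with column sufficient matrices [8]. If these weights can be chosen in a fixed cube $[1,\kappa]^m$, then $\alpha$ is bounded, as Corollary 1 requires.

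## 5. Conclusions

Under the assumptions of Theorem 1 or Theorem 2, solvability of a VI over a product set requires neither fixed weights nor pseudomonotonicity. Corollary 1 also dispenses with continuity across components, and Example 2 shows that its bound on the weights cannot simply be omitted.

One case remains unresolved. We do not know whether every separately hemicontinuous, pairwise relatively quasimonotone mapping has a solution on an infinite-dimensional weakly compact product set. We have proved this only when the mapping is continuous on polytopes or one of conditions (b)–(d) of Theorem 1 holds.

## References

[1] E. Allevi, A. Gnudi, I.V. Konnov, Generalized vector variational inequalities over product sets, Nonlinear Anal. 47 (2001) 573–582.

[2] Q.H. Ansari, Z. Khan, Relatively B-pseudomonotone variational inequalities over product of sets, J. Inequal. Pure Appl. Math. 4 (1) (2003), Article 6.

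[3] Q.H. Ansari, Z. Khan, Densely relative pseudomonotone variational inequalities over product of sets, J. Nonlinear Convex Anal. 7 (2006).

[4] D. Aussel, K. Cao Van, D. Salas, Quasi-variational inequality problems over product sets with quasi-monotone operators, SIAM J. Optim. 29 (2019) 1558–1577.

[5] D. Aussel, N. Hadjisavvas, On quasimonotone variational inequalities, J. Optim. Theory Appl. 121 (2004) 445–450.

[6] M. Bianchi, Pseudo P-monotone operators and variational inequalities, Research Report No. 6, Università Cattolica del Sacro Cuore, Milan, 1993 (cited after [12]).

[7] F.E. Browder, The fixed point theory of multi-valued mappings in topological vector spaces, Math. Ann. 177 (1968) 283–301.

[8] R.W. Cottle, J.-S. Pang, V. Venkateswaran, Sufficient matrices and the linear complementarity problem, Linear Algebra Appl. 114/115 (1989) 231–249.

[9] K. Fan, A generalization of Tychonoff's fixed point theorem, Math. Ann. 142 (1961) 305–310.

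[10] N. Hadjisavvas, S. Schaible, Quasimonotone variational inequalities in Banach spaces, J. Optim. Theory Appl. 90 (1996) 95–111.

[11] P. Hartman, G. Stampacchia, On some non-linear elliptic differential-functional equations, Acta Math. 115 (1966) 271–310.

[12] I.V. Konnov, Relatively monotone variational inequalities over product sets, Oper. Res. Lett. 28 (2001) 21–26.

[13] J. Moré, W. Rheinboldt, On P- and S-functions and related classes of n-dimensional nonlinear mappings, Linear Algebra Appl. 6 (1973) 45–68.

[14] T. Szabó, E. Welzl, Unique sink orientations of cubes, in: Proc. 42nd IEEE Symposium on Foundations of Computer Science, 2001, pp. 547–555.
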